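# A Short Convergence Proof for Accelerated Stochastic Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the linear convergence theorem of Zhang and Gu for accelerated stochastic block coordinate descent (ASBCD), a variance-reduced method for finite sums with a block separable regularizer. We prove the theorem with one identity, one second-moment estimate and the textbook coercivity inequality. The potential is weighted so that fresh and stored gradient errors receive the same coefficient. No parameter is left to tune, and a single sign check remains. The proof gives the original rate for every sampling distribution and any number of blocks. The printed statement needs two corrections, one in the step size and one in the constant multiplying the initial error, and we show by counterexamples that neither can be avoided. The same proof also lowers the iteration complexity.

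**Keywords:** Stochastic block coordinate descent; Variance reduction; Sampling

## 1. INTRODUCTION

This paper concerns the composite problem

$$
\mathbf w^*=\operatorname*{argmin}_{\mathbf w\in\mathbb R^d}\;F(\mathbf w)+R(\mathbf w),\qquad F=\frac1n\sum_{i=1}^n f_i,\qquad R(\mathbf w)=\sum_{j=1}^m r_j(\mathbf w_{\mathcal G_j}).\tag{1.1}
$$

Each $f_i$ is $\mu$-strongly convex with an $L_i$-Lipschitz gradient, each $r_j$ is convex, and the blocks $\mathcal G_1,\dots,\mathcal G_m$ partition the coordinates. Elastic net regression is a typical instance.

The ASBCD algorithm of Zhang and Gu [13] draws one component and one block per iteration. Their main result [13, Theorem 3.4] says that, with step size $\eta$, the mean squared distance to $\mathbf w^*$ decays like $(1-\eta\mu/m)^t$. The proof adapts the analysis of SAGA [4]. It uses five lemmas and a potential built from function values. It then tunes three constants to cancel three coefficients, and asserts that a fourth is nonpositive.

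Shorter arguments are known for SAGA. The shortest we know [5] treats uniform sampling with step size $1/(6L)$, whereas the theorem requires $1/[2(L+n\mu)]$ in that case. An analysis that does reach steps near $1/(2L)$ solves matrix inequalities in four unknowns [7].

We give a proof for the required step size that consists of three displayed relations, (A.4)–(A.6). It has no tuning parameters, and function values enter only when the initial error is evaluated. Blocks, non-uniform sampling and the regularizer need no lemmas of their own.

The statement in [13] is false as printed, so we prove it with two corrections.

- The maximum over $i$ in the step size must be a minimum. The minimum is the value that [13] itself uses for both uniform and optimal sampling.
- The constant $\kappa$ in the initial error must be changed. For uniform sampling, our constant is at least as good as the one in [13, Remark 3.6].

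The algorithm, the assumptions and the rate $1-\eta\mu/m$ are unchanged. As a by-product, the iteration complexity $\mathcal O[m(\bar L/\mu+n)\log(1/\epsilon)]$ of [13] improves to

$$
\mathcal O\Big[\Big(m\frac{\bar L}{\mu}+n\Big)\log\frac1\epsilon\Big].
$$

**Notation.** Norms are Euclidean. We write $L_M=\max_iL_i$, $\bar L=n^{-1}\sum_iL_i$, and $p_I=\min_ip_i$ for the smallest sampling probability. For differentiable $f$, let

$$
D_f(\mathbf w,\mathbf u)=f(\mathbf w)-f(\mathbf u)-\langle\nabla f(\mathbf u),\mathbf w-\mathbf u\rangle .
$$

We abbreviate $D_k=D_{f_k}(\mathbf w^{(0)},\mathbf w^*)$ and $D=D_F(\mathbf w^{(0)},\mathbf w^*)=n^{-1}\sum_kD_k$. The proximal operator is

$$
\operatorname{prox}_{\eta R}(\mathbf w)=\operatorname*{argmin}_{\mathbf u}\ \frac1{2\eta}\|\mathbf u-\mathbf w\|^2+R(\mathbf u).
$$

## 2. THE ALGORITHM

**Algorithm 1** (ASBCD [13]). Fix $\eta>0$ and positive probabilities $p_1,\dots,p_n$. Start from $\boldsymbol\phi_k^{(0)}=\mathbf w^{(0)}$ for all $k$. For $t=1,2,\dots$:

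1. Draw a component $i$ with probability $p_i$ and a uniform block $j$, independently of each other and of the past.
2. Let
$$
\mathbf g=\frac{\nabla f_i(\mathbf w^{(t-1)})-\nabla f_i(\boldsymbol\phi_i^{(t-1)})}{np_i}+\frac1n\sum_{k=1}^n\nabla f_k(\boldsymbol\phi_k^{(t-1)}),\qquad \mathbf z=\operatorname{prox}_{\eta R}(\mathbf w^{(t-1)}-\eta\mathbf g).
$$
3. Obtain $\mathbf w^{(t)}$ from $\mathbf w^{(t-1)}$ by overwriting block $\mathcal G_j$ with $\mathbf z_{\mathcal G_j}$.
4. Set $\boldsymbol\phi_i^{(t)}=\mathbf w^{(t-1)}$, and $\boldsymbol\phi_k^{(t)}=\boldsymbol\phi_k^{(t-1)}$ for $k\ne i$.

**REMARK 2.1.** Since $R$ is block separable, its proximal operator acts on each block separately. Only $\mathbf g_{\mathcal G_j}$ and $\mathbf z_{\mathcal G_j}$ are therefore needed in Step 3, and the iterates are exactly those of [13, Algorithm 1].

## 3. MAIN THEORY

We state the results here and prove the theorem in Appendix A. The hypotheses are those of [13].

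**ASSUMPTION 3.1 (SMOOTHNESS).** *For every $i$, the map $\nabla f_i$ is $L_i$-Lipschitz.*

**ASSUMPTION 3.2 (STRONG CONVEXITY).** *There is $\mu>0$ with $D_{f_i}(\mathbf w,\mathbf u)\ge\frac\mu2\|\mathbf w-\mathbf u\|^2$ for all $i,\mathbf w,\mathbf u$.*

**ASSUMPTION 3.3 (BLOCK SEPARABILITY).** *The function $R$ splits as in (1.1), with each $r_j$ proper, closed and convex.*

**THEOREM 3.4.** *Under Assumptions 3.1–3.3, run Algorithm 1 with*

$$
0<\eta\le\min_i\frac{np_i}{2(n\mu+L_i)}.\tag{3.1}
$$

*Put $\alpha=1-\eta\mu/m\in(0,1)$ and $\hat\kappa=\frac m{2\eta}\min_ip_i(1+\mu/L_i)$. Then for all $t\ge0$,*

$$
\begin{aligned}
\mathbb E\|\mathbf w^{(t)}-\mathbf w^*\|^2
&\le\alpha^t\Big[\|\mathbf w^{(0)}-\mathbf w^*\|^2+\frac{2\eta}{mn}\sum_{k=1}^n\frac{L_kD_k}{p_k(L_k+\mu)}\Big]\\
&\le\alpha^t\Big[\|\mathbf w^{(0)}-\mathbf w^*\|^2+\frac1{\hat\kappa}\big[F(\mathbf w^{(0)})-F(\mathbf w^*)-\langle\nabla F(\mathbf w^*),\mathbf w^{(0)}-\mathbf w^*\rangle\big]\Big].
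\end{aligned}\tag{3.2}
$$

**REMARK 3.5.** The printed theorem takes $\eta$ to be the largest of the ratios in (3.1). In place of $\hat\kappa$ it has

$$
\kappa=\frac{L_M^2m}{2n\eta(L_M-\mu+L_M\eta\mu\zeta)},\qquad\text{where }\ \zeta=\frac{np_I}{L_M\eta}-1>0.\tag{3.3}
$$

We do not need the restriction $\zeta>0$. One defect of $\kappa$ is its scaling. Multiplying the objective by $c$ and dividing $\eta$ by $c$ leaves the iterates unchanged. It multiplies $D$ and $\hat\kappa$ by $c$, but $\kappa$ by $c^2$. Under (3.1), our theorem thus gives the printed inequality verbatim once the objective is scaled by any $c\le\hat\kappa/\kappa$. Section 4 shows that the printed inequality can fail otherwise.

**REMARK 3.6.** For $p_i=1/n$ and $\eta=1/[2(n\mu+L_M)]$, the inequality $\eta(L_M+\mu)\le1$ gives

$$
\hat\kappa=\frac m{2n\eta}\Big(1+\frac\mu{L_M}\Big)\ge\frac m{2n\eta(1-\eta\mu)}.
$$

The right side is the constant of [13, Remark 3.6]. That statement therefore follows without change, as does its complexity $\mathcal O[m(L_M/\mu+n)\log(1/\epsilon)]$.

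The bound (3.1) is largest when all $n$ ratios are equal. Then $2\eta/(np_k)=1/(n\mu+L_k)$, and (3.2) gives the result for optimal sampling.

**COROLLARY 3.7.** *Under Assumptions 3.1–3.3, let $p_i\propto n\mu+L_i$ and $\eta=1/[2(n\mu+\bar L)]$. Then*

$$
\mathbb E\|\mathbf w^{(t)}-\mathbf w^*\|^2\le\Big(1-\frac\mu{2m(n\mu+\bar L)}\Big)^t\Big[\|\mathbf w^{(0)}-\mathbf w^*\|^2+\frac1m\sum_{k=1}^n\frac{D_k}{n\mu+L_k}\Big].
$$

*In particular, the iteration complexity is $\mathcal O[m(\bar L/\mu+n)\log(1/\epsilon)]$.*

This is [13, Corollary 3.7] with $L_k$ in place of $L_M$ in the last denominator. Section 4 shows that $L_M$ cannot be kept there.

**REMARK 3.8.** The contraction in our proof needs only inequality (A.7), which is equivalent to

$$
\eta\le\min_i\frac{np_i}{2(L_i+\mu)+n\mu/m}.
$$

So (3.2) holds in this range too. Taking $p_i$ proportional to the denominator and $\eta$ maximal gives $1/(1-\alpha)=2m(\bar L/\mu+1)+n$. This is the improved complexity announced in Section 1.

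## 4. EVALUATION OF THE PRINTED CONSTANTS

We now justify the two corrections on explicit instances. The proof of Theorem 3.4 does not use this section.

### 4.1 The Step Size

**PROPOSITION 4.1.** *With $\eta=\max_inp_i/[2(n\mu+L_i)]$, the error $\mathbb E\|\mathbf w^{(t)}-\mathbf w^*\|^2$ need not be $\mathcal O(\alpha^t)$, even when $\zeta,\kappa>0$ and $0<\alpha<1$.*

*Proof.* Take $d=m=1$, $n=2$, $f_1=f_2=w^2/2$, $R=|w|/4$, $(p_1,p_2)=(1/5,4/5)$ and $w^{(0)}=1$. Then $L_i=\mu=1$, $w^*=0$, $\eta=4/15$, $\zeta=1/2$, $\kappa>0$ and $\alpha=11/15$.

With probability $(4/5)^t$, the first $t$ draws all select $f_2$. On that event $w^{(t)}=u_t$, where $u_{-1}=u_0=1$ and

$$
u_{s+1}=\operatorname{prox}_{\eta R}\Big(u_s-\eta\big[\tfrac58(u_s-u_{s-1})+\tfrac12(1+u_{s-1})\big]\Big).
$$

Since $\alpha<4/5$, an $\mathcal O(\alpha^t)$ bound would force $u_t\to0$. Passing to the limit in the recursion would give $0=\operatorname{prox}_{\eta R}(-\eta/2)=-\eta/4$, a contradiction. ∎

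### 4.2 The Initial Error

**PROPOSITION 4.2.** *Let $\eta$ equal the minimum in (3.1). The last bound of (3.2), with $\kappa$ in place of $\hat\kappa$, can fail (a) under uniform sampling, and (b) with $L_M$ arbitrarily close to $1$. Moreover, (c) the bound of [13, Corollary 3.7] can fail.*

*Proof.* Let $m=1$ and $n=128$. In coordinates $w_0,\dots,w_n$, take

$$
f_i(\mathbf w)=\frac{\ell_i}4(w_0+w_i)^2+\frac\mu2\|\mathbf w\|^2,\qquad R(\mathbf w)=|w_0|,\qquad \mathbf w^{(0)}=(1,0,\dots,0).
$$

Then $L_i=\ell_i+\mu$, $\mathbf w^*=\mathbf 0$ and $D_i=\ell_i/4+\mu/2$. We use the three settings below. For fixed $t$, the expected error is a finite sum over sample paths, and both sides of each claimed inequality extend continuously to $\mu=0$. A strict violation at $\mu=0$ therefore persists for small $\mu>0$. The table lists the values at $\mu=0$.

| Case | $\ell_1$ | $\ell_k$, $k\ge2$ | $p_k$, $k\ge2$ | $\eta$ | $t$ | Claimed bound |
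|---|---|---|---|---|---|---|
| (a) | $n$ | $n$ | $1/n$ | $1/(2n)$ | $n$ | $5/4$ |
| (b) | $1$ | $1$ | $1/n^2$ | $1/(2n)$ | $n^2$ | $5/4$ |
| (c) | $n+1$ | $1$ | $1/(2n)$ (optimal) | $1/4$ | $2n$ | $1+\frac n{2(n+1)}$ |

In (a) and (b) we have $\zeta=1$.

At $\mu=0$, only $f_k$ depends on $w_k$ for $k\ge1$. Until $k$ is first drawn, each iteration thus lowers $w_k$ by exactly $\eta\ell_k/(2n)$. In every row, $p_k=1/t$ and $t\eta\ell_k/(2n)=1/4$ for $k\ge2$. Hence

$$
\mathbb E\|\mathbf w^{(t)}\|^2\ge\frac{n-1}{16}\Big(1-\frac1t\Big)^t\ge\frac{n-1}{64}>\frac32,
$$

which exceeds each claimed bound. ∎

On these instances the first bound in (3.2) tends to at most $1+n/4$, so it has the correct order in $n$.

## 5. RELATED WORK

One line of work measures the stored points by function values. Defazio, Bach and Lacoste-Julien [4] analyzed SAGA in this way with step size $1/[2(L+n\mu)]$. Zhang and Gu [13] added blocks and non-uniform sampling. The algorithm, the rate and the optimal distribution studied here are theirs.

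A second line uses squared errors of the stored gradients, following Hofmann et al. [6], and our potential is of this kind. Davis [3] treats blocks and non-uniform sampling for operator equations, with contraction factor $1-\mu/(4L+n\mu)$ for SAGA. Qian, Qu and Richtárik [12] allow arbitrary sampling; for single draws in the smooth case their condition is $\eta\le\min_inp_i/(4L_i+n\mu)$. Morin and Giselsson [9] cover proximal SAGA with importance sampling by optimizing auxiliary parameters. The short exposition of Fareed and Lodhi [5] uses the same standard second-moment estimate as we do, and then passes through the objective gap. These results do not need each component to be strongly convex, and they do not give the step size and rate of Theorem 3.4 in general. Zhu, Heath and Mitra [14] give a different short analysis, leading to high-probability bounds.

Closest to ours is the work of Hu, Seiler and Rantzer [7]. They combine a squared-error potential with the coercivity inequality in (A.1) for smooth, uniformly sampled SAGA, and certify rates by solving two matrix inequalities. The same two ingredients appear in the analyses of DIANA [8] and Point-SAGA [2]. Weighting each block by the inverse of its update probability is also a known device [1].

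Our contribution to the proof is the choice of weights $1/[p_k(L_k+\mu)]$. It produces the symmetric form (A.6) and so removes the parameter search, for all sampling distributions and numbers of blocks at once.

## 6. CONCLUSION

The linear rate of ASBCD follows from one weighted sum of squares. Half of the gradient term in the coercivity inequality pays for writing a fresh gradient into memory. The other half leaves fresh and stored errors with a common coefficient, whose sign is settled by the step size condition. The argument also corrects the constants of the original statement and separates the factors $m$ and $n$ in the iteration complexity.

## APPENDIX

## A. PROOF OF THE MAIN THEORY

We use two standard facts [11]: the map $\operatorname{prox}_{\eta R}$ is $1$-Lipschitz, and $\mathbf w^*=\operatorname{prox}_{\eta R}(\mathbf w^*-\eta\nabla F(\mathbf w^*))$. The only other input is a textbook lemma [10, Theorems 2.1.5 and 2.1.12], whose usual proof we include for completeness.

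**LEMMA A.1.** *Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. For $\mathbf x=\mathbf w-\mathbf u$ and $\mathbf a=\nabla f(\mathbf w)-\nabla f(\mathbf u)$,*

$$
\|\mathbf a\|^2\le2LD_f(\mathbf w,\mathbf u),\qquad \|\mathbf a\|^2+\mu L\|\mathbf x\|^2\le(L+\mu)\langle\mathbf a,\mathbf x\rangle.\tag{A.1}
$$

*In particular, since $2L\ge L+\mu$,*

$$
2\langle\mathbf a,\mathbf x\rangle\ge\mu\|\mathbf x\|^2+\frac{2\|\mathbf a\|^2}{L+\mu}.\tag{A.2}
$$

*Proof.* Suppose $0\le D_h(\mathbf w,\mathbf u)\le\frac K2\|\mathbf w-\mathbf u\|^2$ for all $\mathbf w,\mathbf u$, and let $\mathbf c=\nabla h(\mathbf w)-\nabla h(\mathbf u)$. For every real $s$,

$$
0\le D_h(\mathbf w-s\mathbf c,\mathbf u)\le D_h(\mathbf w,\mathbf u)-s\|\mathbf c\|^2+\tfrac12Ks^2\|\mathbf c\|^2 .
$$

Optimizing over $s$ gives $\|\mathbf c\|^2\le2KD_h(\mathbf w,\mathbf u)$. The choice $h=f$, $K=L$ proves the first claim. For the second, take $h=f-\frac\mu2\|\cdot\|^2$ and $K=L-\mu$, and add the same bound with $\mathbf w,\mathbf u$ exchanged. The result is $\|\mathbf a-\mu\mathbf x\|^2\le(L-\mu)\langle\mathbf a-\mu\mathbf x,\mathbf x\rangle$, which expands to the claim. ∎

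**PROOF OF THEOREM 3.4.** Define

$$
V^{(t)}=m\|\mathbf w^{(t)}-\mathbf w^*\|^2+\frac\eta n\sum_{k=1}^n\frac{\|\nabla f_k(\boldsymbol\phi_k^{(t)})-\nabla f_k(\mathbf w^*)\|^2}{p_k(L_k+\mu)}.\tag{A.3}
$$

Condition on the first $t-1$ iterations, and write

$$
\mathbf x=\mathbf w^{(t-1)}-\mathbf w^*,\qquad \mathbf a_k=\nabla f_k(\mathbf w^{(t-1)})-\nabla f_k(\mathbf w^*),\qquad \mathbf b_k=\nabla f_k(\boldsymbol\phi_k^{(t-1)})-\nabla f_k(\mathbf w^*).
$$

Given $i$, each block of $\mathbf x$ is replaced by that of $\mathbf z-\mathbf w^*$ with probability $1/m$. Each $\mathbf b_k$ is replaced by $\mathbf a_k$ with probability $p_k$. These probabilities cancel the weights $m$ and $1/p_k$, so

$$
\mathbb EV^{(t)}-V^{(t-1)}=\mathbb E\|\mathbf z-\mathbf w^*\|^2-\|\mathbf x\|^2+\frac\eta n\sum_k\frac{\|\mathbf a_k\|^2-\|\mathbf b_k\|^2}{L_k+\mu}.\tag{A.4}
$$

Let $\mathbf A=\mathbf a_i/(np_i)$ and $\mathbf B=\mathbf b_i/(np_i)$. The vector $\mathbf g-\nabla F(\mathbf w^*)=\mathbf A-(\mathbf B-\mathbb E\mathbf B)$ has mean $n^{-1}\sum_k\mathbf a_k$. Its second moment is at most $2\mathbb E\|\mathbf A\|^2+2\mathbb E\|\mathbf B\|^2$, because centering does not increase a second moment. The two proximal facts give $\|\mathbf z-\mathbf w^*\|\le\|\mathbf x-\eta(\mathbf g-\nabla F(\mathbf w^*))\|$. Expanding the square,

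$$
\mathbb E\|\mathbf z-\mathbf w^*\|^2-\|\mathbf x\|^2\le\frac\eta n\sum_k\Big[-2\langle\mathbf a_k,\mathbf x\rangle+\frac{2\eta}{np_k}\big(\|\mathbf a_k\|^2+\|\mathbf b_k\|^2\big)\Big].\tag{A.5}
$$

Insert (A.5) into (A.4) and apply (A.2) to each $f_k$. The fresh and stored errors now carry the same coefficient:

$$
\mathbb EV^{(t)}-V^{(t-1)}\le-\eta\mu\|\mathbf x\|^2-\frac\eta n\sum_k\Big(p_k-\frac{2\eta(L_k+\mu)}n\Big)\frac{\|\mathbf a_k\|^2+\|\mathbf b_k\|^2}{p_k(L_k+\mu)}.\tag{A.6}
$$

By (3.1), the factor in parentheses is at least $2\eta\mu(1-1/n)$. For $n\ge2$ this gives

$$
p_k-\frac{2\eta(L_k+\mu)}n\ge\frac{\eta\mu}m\qquad\text{for all }k.\tag{A.7}
$$

So the right side of (A.6) is at most $-(\eta\mu/m)V^{(t-1)}$. Taking total expectations and iterating,

$$
m\,\mathbb E\|\mathbf w^{(t)}-\mathbf w^*\|^2\le\mathbb EV^{(t)}\le\alpha^tV^{(0)}.
$$

By (A.1), the $k$th numerator in $V^{(0)}$ is at most $2L_kD_k$. This proves the first bound in (3.2). The second follows from $D_k\ge0$ and the definition of $\hat\kappa$.

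If $n=1$, then $\mathbf B=\mathbb E\mathbf B$, so (A.5) holds without $\mathbf b_1$. With (A.2) and (3.1) it gives $\|\mathbf z-\mathbf w^*\|^2\le(1-\eta\mu)\|\mathbf x\|^2$. Averaging over $j$ yields $\mathbb E\|\mathbf w^{(t)}-\mathbf w^*\|^2\le\alpha\|\mathbf x\|^2$, and (3.2) follows again. ∎

## B. A SUPPLEMENT ON THE ORIGINAL CONSTANT

Nothing above depends on this appendix. The argument in [13] relies on the condition called $c_4\le0$ there, namely

$$
2\kappa\eta^2(1+\zeta^{-1})+\eta\mu\le mp_I.\tag{B.1}
$$

Its last step also drops the weights $L_k/(np_k)$ from its potential. If one assumes (B.1) and restores the weights, that argument yields the bound below. We show that identity (A.4) gives this bound as well.

**PROPOSITION B.1.** *Under Assumptions 3.1–3.3, let $\eta>0$ be such that (3.3) and (B.1) hold. Then*

$$
\mathbb E\|\mathbf w^{(t)}-\mathbf w^*\|^2\le\alpha^t\Big[\|\mathbf w^{(0)}-\mathbf w^*\|^2+\frac1{\kappa n}\sum_k\frac{L_k}{np_k}D_k\Big].
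$$

*Proof.* Put $L=L_M$. In (A.3) and (A.4), replace $1/(L_k+\mu)$ by

$$
\gamma=\frac m{2n\eta\kappa}=\frac{1-\mu/L+\eta\mu\zeta}L.
$$

Young's inequality for the centered vectors gives

$$
\mathbb E\|\mathbf A-\mathbf B+\mathbb E\mathbf B\|^2\le(1+\zeta)\mathbb E\|\mathbf A\|^2+(1+\zeta^{-1})\mathbb E\|\mathbf B\|^2-\zeta\|\mathbb E\mathbf A\|^2 .
$$

From (A.1), $\|\mathbf a_k\|\le L\|\mathbf x\|$ and $\|\mathbb E\mathbf A\|\ge\mu\|\mathbf x\|$, we get

$$
2\langle\mathbf a_k,\mathbf x\rangle\ge\mu\|\mathbf x\|^2+\frac{2L-\mu}{L^2}\|\mathbf a_k\|^2,\qquad \|\mathbb E\mathbf A\|^2\ge\mu\langle\mathbb E\mathbf A,\mathbf x\rangle\ge\frac\mu{nL}\sum_k\|\mathbf a_k\|^2 .
$$

With these estimates, (A.6) becomes

$$
\mathbb EV^{(t)}-V^{(t-1)}\le-\eta\mu\|\mathbf x\|^2-\frac\eta n\sum_k\Big[\Big(1-\frac{p_I}{p_k}\Big)\frac{\|\mathbf a_k\|^2}L+\Big(p_k-\frac{2\kappa\eta^2(1+\zeta^{-1})}m\Big)\frac{\gamma\|\mathbf b_k\|^2}{p_k}\Big].
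$$

By (B.1), this is at most $-(\eta\mu/m)V^{(t-1)}$. Iterating and bounding $V^{(0)}$ by (A.1) finishes the proof. ∎

Condition (B.1) is a real restriction, since it forces $\zeta\gamma L_M\ge1$. Under optimal sampling with fixed unequal $L_i$ and $\mu\to0$, we have $\gamma L_M\to1$ and $\zeta\to2\min_iL_i/L_M-1<1$, so it cannot hold together with $\zeta>0$. Theorem 3.4 covers this case.
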